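# Risk-optimal active learning from a single level of uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an abstaining oracle reveals at one level of uncertainty when its response probability is an unknown monotone function of predictive entropy. For softmax models with polynomial logits, an arbitrarily small piece of one entropy contour determines all class probabilities, up to relabeling, if and only if they are not constant on that piece. Labels are then needed only to name the classes. We use this result to find the exact exponential rates of active learning. With $d$ parameters and $n$ freely chosen queries, the optimal estimation error is $\exp\{-nC/(d+1)+o(n)\}$, where $C$ is the largest Shannon capacity of a jump of the response link. In full-rank multinomial logistic regression, the optimal exponent of excess classification risk is $2C/d$. It is approached by querying near $d$ points whose class-probability vectors are permutations of one another. The two optima are incompatible, and we determine the complete trade-off between them.

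**Keywords:** Active learning, Abstention, Predictive entropy, Identifiability, Channel capacity, Classification risk

## 1 Introduction

An annotator who declines difficult cases divides the feature space into cases that are usually answered and cases that are not. The dividing surface is not the decision boundary, and the investigator seldom knows what degree of doubt it represents. Does that one surface determine the classifier? If it does, where along it should a limited number of queries be spent?

Work on informative label missingness shows that response outcomes can help. Ahfock and McLachlan (2020) found that entropy-dependent missingness can improve a Gaussian discriminant rule. Wang et al. (2026) and Setoudehtazangi and McLachlan (2026a) give general information decompositions and relate them to excess risk. These analyses use a smooth parametric response model. They establish a positive semidefinite contribution to information, which changes the constant in an excess risk of order $n^{-1}$.

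Abstentions have also been used to search for a boundary. Yan et al. (2016) locate a binary decision boundary from abstention rates that increase toward it, with bounds that match up to logarithmic factors. Gaikwad (2026) examines what abstentions near a binary boundary disclose to an adversary. For a single threshold on a line, the sharp query cost is governed by channel capacity (Horstein 1963; Burnashev and Zigangirov 1974; Gretta and Price 2023). Line searches and equation solving also underlie the extraction of linear classifiers from their predictions (Lowd and Meek 2005; Tramèr et al. 2016). These results do not say whether a multiclass model can be recovered from a curved surface of unknown constant uncertainty.

The present question arises from Setoudehtazangi and McLachlan (2026b), who derive risk-optimal acquisition for an oracle whose response depends on the classifier's entropy. They observe that queries confined to one uncertainty level cannot identify the response mechanism, and their admissible class excludes such designs. We examine what one level identifies about the classifier.

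With two classes, constant entropy fixes only the magnitude of the log-odds, and their scale is lost. With three or more classes and at least two features, one level typically determines the whole model. We give a necessary and sufficient condition for this. The proof uses the transcendence theorem of Ax (1971) to show that no nonzero exponential polynomial can vanish on a nondegenerate piece of an entropy contour. For smooth links, it follows that efficient response information is either zero or positive definite, however flexible the link.

A single level can be located most accurately when the link jumps there, as it does for an oracle that applies an entropy threshold. Let $C$ be the largest capacity of a jump. Consider estimation error $e^{-\beta_En}$ and excess risk $e^{-\beta_Rn}$ in a full-rank multinomial logistic model with $d$ parameters. We show that the closure of the attainable region is
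$$
(d+1)\beta_E\le C,\qquad \beta_E+\frac d2\,\beta_R\le C .
$$
The attaining strategies do not know the link. The converse holds even if the shape of the link is known and every query also returns a label.

The contribution consists of the one-contour identification theorem and these exact exponents. The one-dimensional search used as a subroutine is classical.

Section 2 specifies the model, and Section 3 establishes identification from one contour. Section 4 treats smooth links. Sections 5 and 6 derive the estimation and risk exponents. A three-class illustration and a discussion follow.

## 2 Statistical framework and unknown response link

Let $\mathcal Y\subset\mathbb R^p$, $p\ge2$, be bounded, open and convex, and let the class label be $Z\in\{1,\dots,g\}$, $g\ge3$. The class probabilities are
$$
\tau_k(y;\theta)=\frac{e^{\ell_k(y;\theta)}}{S(y;\theta)},\qquad S=\sum_{k=1}^g e^{\ell_k}.
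\tag{2.1}
$$
The logits are polynomials in $y$ of degree at most a fixed positive integer. They are normalized so that $\ell=(\ell_1,\dots,\ell_g)$ lies in $V=\{x\in\mathbb R^g:\sum_kx_k=0\}$. Their free coefficients form $\theta\in\mathbb R^d$, so $\ell$ is linear in $\theta$. Degree one gives multinomial logistic regression, with $d=(g-1)(p+1)$. Degree two includes the posterior probabilities of quadratic discriminant analysis.

Write $H(x)$ for the entropy of the softmax of $x$. The predictive entropy is
$$
U(y;\theta)=H\{\ell(y;\theta)\}=\log S-\sum_k\tau_k\ell_k .
\tag{2.2}
$$
A query at $y$ produces a response indicator $R$ with
$$
\Pr(R=1\mid y)=r(y)=G\{U(y;\theta_0)\},
\tag{2.3}
$$
where both $\theta_0$ and the link $G$ are unknown. When $R=1$, a label drawn from $\tau(y;\theta_0)$ is returned. Given $y$, the response and label are independent of each other and of earlier queries. The link $G:\mathbb R\to[0,1]$ is nonincreasing and right-continuous.

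Call a system of logits *reduced* if no two of them differ by a constant. Some such convention is needed, because splitting every class into two equal parts merely adds $\log2$ to the entropy. A *patch* is a nonempty connected real-analytic hypersurface in $\mathbb R^p$, however small.

**(C1)** The parameter $\theta_0$ is interior to a known compact set $\Theta$ of reduced parameters, and $\tau(\cdot;\theta_0)$ is not constant on any patch.

For affine logits, the second requirement says that the slope matrix has rank at least two. In general it holds whenever two logit differences are nonconstant with coprime leading homogeneous parts, and hence for almost every parameter.

Let $\operatorname{kl}$ denote Bernoulli relative entropy. The binary channel with success probabilities $r_+$ and $r_-$ has capacity
$$
\operatorname{cap}(r_+,r_-)=\min_{\bar r}\max\{\operatorname{kl}(r_+,\bar r),\operatorname{kl}(r_-,\bar r)\}.
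$$
Define
$$
C=\max_u\ \operatorname{cap}\{G(u-),G(u)\}.
\tag{2.4}
$$
Thus $C=0$ for a continuous link and $C=\log2$ for a deterministic threshold. If $C>0$, finitely many levels attain the maximum, and we call them *optimal levels*. Let $J$ be the open interval between the infimum and supremum of $U(\cdot;\theta_0)$ on $\mathcal Y$.

**(C2)** The link is nonconstant on $J$, and every optimal level lies in $J$.

## 3 Classifier identifiability from a single uncertainty level

An *exponential polynomial* is a finite sum $\sum_iP_ie^{Q_i}$, with $P_i$ and $Q_i$ real polynomials in $y$. Entropy differs from a ratio of such sums by the term $\log S$ in (2.2). That term has the following consequence.

**Proposition 3.1.** *Consider any system of polynomial logits. Suppose that $U$ is constant on a patch $M$ and that $\tau$ is not. Then every exponential polynomial that vanishes on $M$ vanishes on $\mathbb R^p$.*

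Supplementary Section S1.2 contains the proof. The proposition allows relations found on one contour to be continued to the whole feature space.

**Theorem 3.2.** *Let $\theta_0$ be reduced and let $U(\cdot;\theta_0)$ be constant on a patch $M$. If $\tau(\cdot;\theta_0)$ is not constant on $M$, the following hold.*

*(a) Any reduced system of polynomial logits, of any degree and with any number $\tilde g\ge2$ of classes, whose entropy is constant on $M$ has $\tilde g=g$. After relabeling, its class probabilities equal $\tau(\cdot;\theta_0)$ on $\mathbb R^p$.*

*(b) If $h^\top\nabla_\theta U(\cdot;\theta_0)$ is constant on $M$, then $h=0$.*

*If $\tau(\cdot;\theta_0)$ is constant on $M$, both conclusions fail.*

Supplementary Section S1.3 contains the proof.

Part (a) does not assume that the two entropy values on $M$ agree. The patch determines its own uncertainty level, the number of classes and the scale of the logits. Within the model, finitely many points suffice.

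**Proposition 3.3.** *Assume (C1) and let $u\in J$. The regular contour*
$$
M_u=\{y\in\mathcal Y:U(y;\theta_0)=u,\ \nabla_yU(y;\theta_0)\ne0\}
$$
*is nonempty. For almost every $(y_1,\dots,y_{d+2})\in M_u^{d+2}$ under surface measure, the only reduced solutions of*
$$
U(y_1;\theta)=\cdots=U(y_{d+2};\theta)
$$
*are the relabelings of $\theta_0$.*

The proof, in Supplementary Section S1.4, combines Theorem 3.2 with a dimension count of the kind used by Sontag (2002).

## 4 Efficient classifier information under a smooth link

In the experiment of Setoudehtazangi and McLachlan (2026b), a feature vector $Y$ with a Lebesgue density is queried with probability $a(Y)$. Let $A$ be the query indicator. Suppose that the link belongs to a continuously differentiable family $G(u;\eta)\in(0,1)$ with nonsingular nuisance information. Put
$$
w=r(1-r),\qquad \chi=\partial_u\operatorname{logit}G,\qquad q_\eta=\nabla_\eta\operatorname{logit}G .
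$$
Their Proposition 3.1 expresses the nuisance-adjusted response information as
$$
I_{R,\mathrm{eff}}(a)=E\left[aw\,\{\chi(U)\nabla_\theta U-B_aq_\eta\}^{\otimes2}\right],
\tag{4.1}
$$
where $v^{\otimes2}=vv^\top$ and $B_a$ is the weighted least-squares coefficient. The formula does not indicate which directions survive the adjustment.

Adjustment for every function of $U$ gives the single-index information matrix (Klein and Spady 1993)
$$
I_*(a)=E\left[aw\,\chi(U)^2\{\nabla_\theta U-E(\nabla_\theta U\mid U,A=1)\}^{\otimes2}\right].
\tag{4.2}
$$

**Proposition 4.1.** *Assume (C1). If $\Pr\{a(Y)>0,\ \chi(U)\ne0\}>0$, then*
$$
I_{R,\mathrm{eff}}(a)\succeq I_*(a)\succ0 .
$$
*Otherwise $I_{R,\mathrm{eff}}(a)=0$.*

Supplementary Section S1.5 contains the proof.

No enlargement of the link family can therefore confound a direction of $\theta$. This fails with two classes. There $\theta_0^\top\nabla_\theta U$ is a function of $U$, and $I_*(a)$ is singular for every design.

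## 5 Adaptive acquisition and the estimation exponent

From now on, a *strategy* chooses $n$ queries in $\mathcal Y$ sequentially, with randomization and repetition allowed. This is the membership-query setting also used by Yan et al. (2016).

### 5.1 A pilot based on response outcomes

For an optimal level $u_*$, write $r_+=G(u_*-)$ and $r_-=G(u_*)$.

**Proposition 5.1.** *Assume (C1) and (C2). A pilot of $o(n)$ queries yields $\tilde\theta\to_p\theta_0$, with returned labels used only to choose among the $g!$ relabelings. If $C>0$, it also yields $(\hat u,\hat r_+,\hat r_-)$ within $o_p(1)$ of $(u_*,r_+,r_-)$ for some, possibly data-dependent, optimal level.*

Supplementary Section S1.6 contains the proof. The estimator is a version of maximum rank correlation (Han 1987). Theorem 3.2 supplies its identification condition, even when $G$ takes only two values.

### 5.2 The optimal exponent

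After the pilot, the strategy selects $d+1$ segments crossing the fitted contour. Noisy bisection locates the true contour on each. The resulting points $\hat y_j$ give $d+1$ equations
$$
U(\hat y_j;\theta)=u,\qquad j=1,\dots,d+1,
\tag{5.1}
$$
in the unknowns $(\theta,u)$.

To state the converse, draw $\theta$ uniformly from the ball of radius $\varrho$ about $\theta_0$. Independently draw $s$ uniformly from $[-\varrho,\varrho]$, and use the link $G(\cdot-s)$. Denote the joint law of parameters and data by $\bar P_\varrho$.

**Theorem 5.2.** *Assume (C1) and (C2).*

*(a) There is a strategy, not depending on $\theta_0$ or $G$, such that whenever $0<\beta<C/(d+1)$,*
$$
\Pr\{\|\hat\theta-\theta_0\|\le e^{-\beta n}\}\longrightarrow1 .
$$
*It uses no labels after the pilot.*

*(b) If $\beta>C/(d+1)$ and $\varrho$ is sufficiently small, every strategy satisfies*
$$
\bar P_\varrho\{\|\hat\theta-\theta\|\le e^{-\beta n}\}\longrightarrow0 .
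$$
*This remains true if every query also reveals a label.*

Supplementary Sections S1.7 and S1.8 prove the two parts.

The divisor is $d+1$ although only $d$ parameters are reported. A strategy cannot learn $\theta$ to exponential accuracy without querying close to a jump, and such a query also discloses the level of that jump. Ignorance of the rest of the link has no further effect on the exponent.

## 6 Risk-optimal acquisition

Let future features have a fixed density on $\mathcal Y$, bounded above and away from zero. The excess risk of a classifier $\psi$ is
$$
\mathcal E_\theta(\psi)=E\left\{\max_k\tau_k(Y;\theta)-\tau_{\psi(Y)}(Y;\theta)\right\}.
$$

**(C3)** The logits are affine, the true slope matrix maps $\mathbb R^p$ onto $V$, and $C>0$. For each optimal level $u_*$, there is $x\in V$ with $H(x)=u_*$ all of whose coordinate permutations lie in $\ell(\mathcal Y;\theta_0)$.

Given the rank condition, the last requirement holds when $\mathcal Y$ is a sufficiently large ball.

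The Bayes rule does not depend on the scale of $\theta$, which suggests that one of the searches in (5.1) can be saved. For arbitrary search locations this fails, because the shape of the contour depends on the scale. However, points whose logit vectors are permutations of one another have equal entropy at every scale. The risk-optimal strategy tracks $d$ such points, adjusting their locations as the estimate improves.

**Theorem 6.1.** *Assume (C1)–(C3), and let $\beta_E,\beta_R\ge0$.*

*(a) Suppose that*
$$
(d+1)\beta_E<C,\qquad \beta_E+\frac d2\,\beta_R<C .
\tag{6.1}
$$
*There is a strategy whose estimate $\hat\theta$ and plug-in classifier $\hat\psi$ satisfy*
$$
\Pr\{\|\hat\theta-\theta_0\|\le e^{-\beta_En},\ \mathcal E_{\theta_0}(\hat\psi)\le e^{-\beta_Rn}\}\longrightarrow1 .
$$
*Its tuning depends only on $d$ and the target fractions $\beta_E/C$ and $\beta_R/C$. It uses no labels after the pilot.*

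*(b) Suppose that either inequality in (6.1) is strictly reversed. For sufficiently small $\varrho$, every strategy, estimator and classifier satisfy*
$$
\bar P_\varrho\{\|\hat\theta-\theta\|\le e^{-\beta_En},\ \mathcal E_{\theta}(\hat\psi)\le e^{-\beta_Rn}\}\longrightarrow0 ,
$$
*even if every query also reveals a label.*

Supplementary Sections S1.9 and S1.10 prove the two parts.

The supremum of attainable risk exponents is therefore $2C/d$. Approaching it forces the estimation exponent to zero. Conversely, a strategy with the optimal estimation exponent has risk exponent at most $2C/(d+1)$. The distinction between parameter precision and classification value, which affects constants in regular experiments, here affects the exponent.

## 7 Three-class logistic illustration

Take three classes in the plane, so that $d=6$, and assume (C1)–(C3). Let the oracle respond exactly when $U<u_*$, with $u_*$ unknown. Almost every set of eight points on the edge of the abstention region determines the three class-probability functions, up to relabeling.

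Here $C=\log2$. Seven fixed line searches give estimation error $2^{-n/7+o(n)}$ and excess risk $2^{-2n/7+o(n)}$. Searching instead at the six permutations of one probability vector gives excess risk at most $2^{-(1/3-\delta)n}$ for any fixed $\delta>0$. The constants $1/7$ and $1/3$ cannot be improved.

The choice of uncertainty measure matters. Suppose that the oracle thresholds the largest class probability. A small piece of its contour then has the form $\tau_k=c$. Adding a small constant to $\ell_k$ leaves $\tau_k$ constant on that piece but moves the decision boundary. The analogue of Theorem 3.2 is thus false for that oracle.

## 8 Discussion and conclusions

One uncertainty level cannot describe an unknown response link, but under (C1) its contour determines the classifier. When the link jumps, queries approaching a single contour attain the optimal estimation exponent. Their arrangement along the contour then decides how the budget is divided between estimating probabilities and classifying.

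The exponential rates require a jump and freely chosen queries, and they are not claims about a finite pool. For continuous links, the results give consistency from response outcomes and, under smoothness, positive definite information. Theorem 5.2(b) rules out exponential estimation rates in that case.

The analysis assumes that (2.1) and (2.3) hold exactly and that the dimension is fixed. Recovery from a very small patch may be poorly conditioned, and no computational guarantee is given for the pilot optimization. The exact risk exponent remains open for nonlinear logits and for slope matrices of rank below $g-1$.

---

# Supplementary Material

## S1 Proofs

### S1.1 Algebraic preliminaries

**Ax's theorem.** Theorem 3 of Ax (1971) gives the following. Let $f_1,\dots,f_m$ be real-analytic functions on a connected coordinate chart, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(f,e^f)$ over $\mathbb R$ is at least $m$ plus the generic rank of the Jacobian of $f$.

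For such functions on a chart of a patch $M$, we use the consequence
$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(y,f,e^f)\ge m+p-1,
\tag{S1.1}
$$
where $y$ denotes the $p$ ambient coordinates restricted to $M$. To obtain it, append to $f$ a maximal set of coordinates preserving linear independence, say $k$ of them. The Jacobian then has rank $p-1$, and the theorem gives the bound $m+k+p-1$. Removing the $k$ new exponentials loses at most $k$. By the identity theorem, we may always shrink $M$ to a chart.

**Bases.** Finitely many polynomials, restricted to $M$ and taken modulo constants, generate a free abelian group. An *integral basis* for them is a list of polynomials $\gamma_1,\dots,\gamma_m$ representing a basis of this group. On $M$, the exponential of each original polynomial is a positive constant times a Laurent monomial in $e^{\gamma_1},\dots,e^{\gamma_m}$.

**Generic rays.** Given finitely many nonzero polynomials, there is a ray $y=tz$, $t\to\infty$, on which each keeps its degree. Suppose that the $P_i$ are nonzero and no two $Q_i$ differ by a constant. On a generic ray one term of $\sum_iP_ie^{Q_i}$ dominates the others. Hence such exponentials $e^{Q_i}$ are linearly independent over the polynomials.

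For reduced logits, number the classes so that $\ell_k-\ell_{k+1}\to\infty$ on a generic ray, and put $\Delta=\ell_1-\ell_2$. These differences grow at least linearly and at most polynomially, so (2.2) gives
$$
\log S=\ell_1+e^{-\Delta}\{1+o(1)\},\qquad U=e^{-\Delta}\{\Delta+1+o(1)\}.
\tag{S1.2}
$$
In particular, the entropy of a reduced system is nonconstant.

### S1.2 Proof of Proposition 3.1

Let $U=u$ on $M$ and write $\Lambda=\log S$.

**The function $\Lambda$ is not a polynomial on $M$.** Suppose that it is. Then $\tau_k=e^{f_k}$ on $M$ for polynomials $f_k$. Take an integral basis $\gamma_1,\dots,\gamma_m$ for the $f_k$, and put $F_0=\mathbb R(e^\gamma)$.

The identity $\sum_k\tau_k=1$ is a Laurent-polynomial relation among the $e^{\gamma_i}$. It is nontrivial, because its left side has positive coefficients and some $\tau_k$ is nonconstant. Thus $\operatorname{trdeg}F_0\le m-1$. By (S1.1), $\operatorname{trdeg}F_0(y)\ge m+p-1$. The $p$ coordinates are therefore algebraically independent over $F_0$.

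The polynomial $u+\sum_k\tau_kf_k(X)\in F_0[X]$ vanishes at $X=y$, so all its coefficients vanish. Evaluate the coefficients at $y\in M$ and set $X=y'\in M$. This gives
$$
\sum_k\tau_k(y)\log\tau_k(y')=-u=\sum_k\tau_k(y)\log\tau_k(y).
$$
The relative entropy between $\tau(y)$ and $\tau(y')$ is zero for all $y,y'\in M$, contrary to the hypothesis.

**Continuation from $M$.** Suppose that $\Xi=\sum_iP_ie^{Q_i}$ vanishes on $M$. Now let $\gamma_1,\dots,\gamma_m$ be an integral basis for all the $Q_i$ and $\ell_k$. The field $F=\mathbb R(y,e^\gamma)$ of functions on $M$ contains $e^\Lambda=S$. It also contains
$$
\Lambda=u+\sum_k\tau_k\ell_k .
$$
By the first step, $\gamma_1,\dots,\gamma_m,\Lambda$ are linearly independent over $\mathbb Q$ modulo constants. Hence (S1.1) gives $\operatorname{trdeg}F\ge m+p$, and the $m+p$ generators of $F$ are algebraically independent.

In particular, no nonzero polynomial vanishes on $M$. The expression of each $Q_i$ as a constant plus an integer combination of the $\gamma_j$ therefore holds on all of $\mathbb R^p$. Thus $\Xi=\mathcal P(y,e^\gamma)$ on $\mathbb R^p$, with $\mathcal P$ polynomial in $y$ and Laurent in $e^\gamma$. Algebraic independence on $M$ forces $\mathcal P=0$. $\square$

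### S1.3 Proof of Theorem 3.2

**Part (a).** Mark the second system by tildes. Take an integral basis $\gamma_1,\dots,\gamma_m$ for both sets of logits. On $M$, the field $\mathbb R(y,e^\gamma)$ contains $\Lambda$, $\tilde\Lambda$ and their exponentials, and it has transcendence degree at most $m+p$. By (S1.1), $\gamma,\Lambda,\tilde\Lambda$ are linearly dependent over $\mathbb Q$ modulo constants. Since $\gamma,\Lambda$ are independent by Section S1.2,
$$
\tilde\Lambda=\lambda\Lambda+Q\quad\text{on }M
$$
for a rational $\lambda$ and a polynomial $Q$. Subtracting $Q$ from every $\tilde\ell_k$ leaves $\tilde\tau$ unchanged, so assume $Q=0$.

Write $\lambda=i/j$ with $j>0$. After clearing any negative power, $\tilde S^j=S^i$ is an identity between exponential polynomials on $M$. Proposition 3.1 gives $\tilde\Lambda=\lambda\Lambda$ everywhere. Consequently,
$$
\tilde U-\lambda U=\lambda\sum_k\tau_k\ell_k-\sum_k\tilde\tau_k\tilde\ell_k .
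$$
The left side is constant on $M$. Multiplication by $S\tilde S$ and a second use of Proposition 3.1 show that it is constant everywhere. Both entropies tend to zero on a generic ray, so $\tilde U=\lambda U$.

Apply (S1.2) to both systems on that ray. The polynomial $\tilde\ell_1-\lambda\ell_1$ tends to zero, and hence vanishes on the ray. It follows that $e^{\Delta-\tilde\Delta}\to\lambda$, and $\lambda>0$ because both entropies are positive. Since $\tilde\Delta-\Delta$ is a polynomial, it equals $-\log\lambda$. The identity $\tilde U=\lambda U$ now reads
$$
\Delta-\log\lambda+1+o(1)=\Delta+1+o(1).
$$
Thus $\lambda=1$ and $\tilde S=S$. Both systems are reduced, so linear independence of exponentials matches their logits one to one.

**Part (b).** Put $\dot\ell=\ell(\cdot;h)$. Differentiation gives
$$
h^\top\nabla_\theta U=-S^{-2}\sum_{j<k}e^{\ell_j+\ell_k}(\ell_j-\ell_k)(\dot\ell_j-\dot\ell_k).
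\tag{S1.3}
$$
If this is constant on $M$, it is constant everywhere by Proposition 3.1. It tends to zero on a generic ray, so it vanishes identically.

Choose the ray to be generic also for the nonzero differences $\dot\ell_j-\dot\ell_k$, and order the classes as in (S1.2). If $h\ne0$, there is a smallest $k$ with $\dot\ell_k\ne\dot\ell_1$. Every nonzero term of (S1.3) has larger index at least $k$. The term $(1,k)$ therefore dominates all the others, which is a contradiction.

**Necessity.** If $\tau$ is constant on $M$, so is $\ell$. Then $U(\cdot;t\theta_0)$ is constant on $M$ for every $t>0$. Taking $t=2$ contradicts (a), and taking $h=\theta_0$ contradicts (b). $\square$

### S1.4 Proof of Proposition 3.3

Choose equal small balls in $\mathcal Y$ on which $U<u$ and $U>u$, respectively. The level set meets every segment joining corresponding points of these balls, so its dimension is at least $p-1$. A proper real-analytic set is a locally finite union of analytic manifolds. Hence the level set contains a patch in $\mathcal Y$. The components of $S^2\nabla_yU$ are exponential polynomials, not all zero. By Proposition 3.1 they cannot all vanish on this patch, so $M_u\ne\emptyset$.

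For the second claim, enlarge $M_u$ to the regular contour $M$ in $\mathbb R^p$. All sets below are definable in the real exponential field, which is o-minimal (Wilkie 1996). We use three standard facts (van den Dries 1998, Chapter 4):

- Projection does not increase dimension.
- A definable family has dimension at most that of its base plus that of its largest fiber.
- A definable subset of $M$ with empty relative interior has dimension at most $p-2$.

Consider the pairs $(\theta,u')$ with $\theta$ reduced and not a relabeling of $\theta_0$. They form a set of dimension $d+1$. For each pair, Theorem 3.2(a) shows that $\{y\in M:U(y;\theta)=u'\}$ has empty relative interior. The exceptional tuples therefore form a set of dimension at most
$$
d+1+(d+2)(p-2)=(d+2)(p-1)-1 .
$$
This set is null in $M^{d+2}$. $\square$

### S1.5 Proof of Proposition 4.1

The quantities $w$, $\chi$ and $q_\eta$ are functions of $U$. Conditional expectation minimizes conditional mean squared error, which gives $I_{R,\mathrm{eff}}\succeq I_*$. If $a(Y)\chi(U)=0$ almost surely, then $B_a=0$ and (4.1) vanishes.

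Otherwise, suppose that $h^\top I_*h=0$. Then $h^\top\nabla_\theta U$ equals a function of $U$ on a set of positive Lebesgue measure. Outside the null set of critical points, cover $\mathbb R^p$ by countably many analytic coordinate boxes having $U$ as first coordinate. By Fubini's theorem, the set meets some slice $\{U=u\}$ of some box in positive surface measure. That slice is a patch, and analyticity makes $h^\top\nabla_\theta U$ constant on it. Theorem 3.2(b) gives $h=0$. $\square$

### S1.6 Proof of Proposition 5.1

**The classifier.** Put $m=\lfloor\log n\rfloor$. Query $m$ independent pairs $(Y_i,Y_i')$ of independent uniform points of $\mathcal Y$, and maximize
$$
\frac1m\sum_{i=1}^m(R_i-R_i')\,\mathbf 1\{U(Y_i;\theta)<U(Y_i';\theta)\}
$$
over $\Theta$. Each $U(\cdot;\theta)$ is analytic and nonconstant, so ties have probability zero. The summand is thus bounded and almost surely continuous at each $\theta$. On a compact parameter set, these conditions give uniform convergence in probability to a continuous expectation (Newey and McFadden 1994, Lemma 2.4).

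That expectation is at most $E\{r(Y)-r(Y')\}_+$, with equality at $\theta_0$. Every maximizer $\theta$ therefore has $U(y;\theta)<U(y';\theta)$ for almost every pair with $r(y)>r(y')$.

By (C2), there is $u\in J$ such that $G(u')>G(u'')$ whenever $u'<u<u''$. Each point of $M_u$ is a limit of points on both sides of this contour. By continuity, $U(y;\theta)\le U(y';\theta)$ for all $y,y'\in M_u$. Hence $U(\cdot;\theta)$ is constant on $M_u$. By Proposition 3.3 and Theorem 3.2, $\theta$ is a relabeling of $\theta_0$.

The sample maximizer consequently approaches the set of relabelings. Let $\tilde\theta$ be its relabeling with the largest likelihood for the returned labels. Responses have positive probability on an open set, and every nontrivial relabeling changes $\tau$ almost everywhere. Each wrong relabeling thus has strictly smaller expected log-likelihood. The same uniform law gives $\tilde\theta\to_p\theta_0$.

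**The jump.** Capacity is continuous, being also the maximum of mutual information over input distributions. It is strictly increasing under inclusion of the interval $[r_-,r_+]$. Indeed, at the minimizing $\bar r$ the two divergences are equal. Moving one endpoint inward makes its divergence strictly smaller, after which a small move of $\bar r$ reduces the other.

Query each point of $m^{-1}\mathbb Z^p\cap\mathcal Y$ exactly $m$ times. This takes $O(m^{p+1})$ queries, and Hoeffding's inequality makes the response frequencies uniformly consistent. Among pairs of grid points within distance $m^{-1/2}$, select one whose frequencies have the largest capacity. Call these frequencies $\hat r_+\ge\hat r_-$, truncated to $[1/n,1-1/n]$. Let $\hat u$ be the fitted entropy at either point.

For large $m$, some pair straddles an optimal contour near a regular point. The selected capacity is therefore at least $C-o_p(1)$. Conversely, suppose that the true entropies of a sequence of pairs tend to $u$. All limits of their response probabilities lie in $[G(u),G(u-)]$. By strict monotonicity, their capacities can approach $C$ only if $u$ is optimal and the limits are the two endpoints. Compactness completes the proof. $\square$

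### S1.7 Proof of Theorem 5.2(a)

Condition on the pilot, and let $u_*$ be the optimal level nearest to $\hat u$. Here and in Section S1.9, assertions about the strategy hold with probability tending to one, and $O(\cdot)$ constants do not depend on $n$.

**One-dimensional search.** Parametrize a segment by $s\in[0,1]$. Suppose that $U(\cdot;\theta_0)$ increases strictly along it and equals $u_*$ at $s^*\in(0,1)$. We claim that, for $N$ proportional to $n$, $N+o(N)$ queries yield
$$
|\hat s-s^*|\le\exp[-N\{C-o_p(1)\}].
\tag{S1.4}
$$
We use Horstein's scheme followed by a search among the queried points, in the manner of Gretta and Price (2023).

Let $\bar r$ equalize $\operatorname{kl}(\hat r_+,\bar r)$ and $\operatorname{kl}(\hat r_-,\bar r)$, and write $\bar r=\omega\hat r_++(1-\omega)\hat r_-$. Let $b_v$ denote the Bernoulli$(v)$ mass function. Start from the uniform density $\pi_0$. At step $t$, query the point $s_t$ for which $(s_t,1]$ has $\pi_t$-mass $\omega$. Multiply the density by $b_{\hat r_+}(R)/b_{\bar r}(R)$ on $(s_t,1]$ and by $b_{\hat r_-}(R)/b_{\bar r}(R)$ on $[0,s_t]$. The result is again a density.

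If $s_t<s^*$, the response probability is at least $r_+$, and the increment of $\log\pi_t(s^*)$ increases with $R$. If $s_t\ge s^*$, that probability is at most $r_-$, and the increment decreases with $R$. In either case its conditional mean is at least $C-o_p(1)$, uniformly in $t$. The increments are bounded in magnitude by $\log n$. Chebyshev's inequality for their martingale part gives
$$
\log\pi_N(s^*)\ge N\{C-o_p(1)\}.
$$

The density $\pi_N$ is constant between consecutive queried points, so the cell containing $s^*$ has length at most $1/\pi_N(s^*)$. Find this cell by binary search among the queried points. Repeat each comparison $\lceil\sqrt N\rceil$ times, using the cutoff $(\hat r_++\hat r_-)/2$. By Hoeffding's inequality all comparisons are correct with probability tending to one. This proves (S1.4).

**Choice of segments.** Among $y_1,\dots,y_{d+1}\in\overline{\mathcal Y}$ with $U(y_j;\tilde\theta)=\hat u$, maximize
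$$
\left|\det\left[(\nabla_\theta U(y_j;\tilde\theta)^\top,-1)\right]_{j}\right|\ \prod_j\|\nabla_yU(y_j;\tilde\theta)\|\operatorname{dist}(y_j,\partial\mathcal Y).
$$
By Theorem 3.2(b), the vectors $(\nabla_\theta U^\top,-1)$ span $\mathbb R^{d+1}$ as $y$ ranges over $M_{u_*}$. The maximum is therefore positive at $(\theta_0,u_*)$. By the implicit function theorem it stays bounded away from zero nearby. Every factor is bounded above, so every selected factor is bounded away from zero.

Take the segment centered at $y_j$ in the fitted gradient direction. Make its half-length as large as possible subject to two restrictions: it is at most half the distance to $\partial\mathcal Y$, and the fitted directional derivative stays at least half its central value. These lengths are bounded away from zero. By pilot consistency, $U(\cdot;\theta_0)$ increases strictly on each segment and crosses $u_*$ at some $y_j^*=y_j+o_p(1)$.

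**Solving the equations.** Apply (S1.4) on each segment to obtain $\hat y_j$. At $(\theta_0,u_*)$, system (5.1) has residual $O(\max_j\|\hat y_j-y_j^*\|)$ and a Jacobian with bounded inverse. Its second derivatives are locally bounded. By the inverse function theorem it has exactly one solution in a small fixed ball about that point, and
$$
\|(\hat\theta,u_1)-(\theta_0,u_*)\|\le\exp[-N\{C-o_p(1)\}]
\tag{S1.5}
$$
for this solution $(\hat\theta,u_1)$. It is the solution nearest to $(\tilde\theta,\hat u)$, which the strategy reports. Taking $N=\{1-o(1)\}n/(d+1)$ proves the claim. $\square$

### S1.8 Proof of Theorem 5.2(b)

We prove a statement about random sets, which also serves for Theorem 6.1.

**Lemma S1.1.** *Let $\beta>0$ and $\gamma+\beta>C$. Suppose that a strategy outputs a set $\widehat D\subset\mathbb R^d$ of volume $O(e^{-\gamma n})$. Suppose also that every section of $\widehat D$ by a line parallel to a fixed unit vector $\nu$ has diameter at most $\varepsilon=ce^{-\beta n}$, for a constant $c$. For sufficiently small $\varrho$, not depending on the strategy, $\bar P_\varrho(\theta\in\widehat D)\to0$, even if every query reveals a label.*

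**Change of measure.** Fix $\delta>0$ with $C+4\delta<\gamma+\beta$. Let $L$ be a Lipschitz constant for $U$ in $\theta$ near $\theta_0$, uniformly on $\mathcal Y$. Over the support of the prior, the response probability at $y$ lies between $G(u+\varrho')$ and $G(u-\varrho')$, where $u=U(y;\theta_0)$ and $\varrho'=(L+1)\varrho$. As $\varrho\to0$, every limiting interval of this kind is contained in some $[G(u),G(u-)]$. By compactness, all these intervals have capacity at most $C+\delta$ when $\varrho$ is small.

Mix the minimizing output probability slightly with $1/2$. By convexity of $\operatorname{kl}$, this gives $\bar r(y)$, bounded away from zero and one, with $\operatorname{kl}\{r(y),\bar r(y)\}\le C+2\delta$ throughout the prior support. For small $\varrho$ we also have $|\log\{\tau_k(y;\theta)/\tau_k(y;\theta_0)\}|\le\delta$.

Let $P_0$ be the law of the data when responses follow $\bar r(y)$ and labels follow $\tau(y;\theta_0)$. Under $P_{\theta,s}$, the increments of $\log(dP_{\theta,s}/dP_0)$ have conditional mean at most $C+3\delta$ and bounded conditional variance. Their sum exceeds $n(C+4\delta)$ with probability $O(1/n)$. Hence any data-dependent set $\mathcal L$ of prior mass at most $v$ satisfies
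$$
\bar P_\varrho\{(\theta,s)\in\mathcal L\}\le v\,e^{n(C+4\delta)}+O(1/n).
\tag{S1.6}
$$

**Queries near a change in the link.** Let $\mathcal U_n$ consist of the finite values among
$$
\sup\{u:G(u)\ge i/n^2\},\qquad i=1,\dots,n^2 .
$$
On any interval avoiding $\mathcal U_n$, the link varies by at most $n^{-2}$. Call a query $y$ *near* for $(\theta,s)$ if $U(y;\theta)-s$ is within $2Ln\varepsilon$ of $\mathcal U_n$.

For given data and $\theta$, the values of $s$ making some query near have measure $O(n^4\varepsilon)$. Thus the pairs $(\theta,s)$ with $\theta\in\widehat D$ and some near query have prior mass $O(n^4e^{-(\gamma+\beta)n})$. By (S1.6), this event has probability tending to zero.

**No near query.** For $1\le j\le n$, couple the experiments at $(\theta,s)$ and $(\theta+2j\varepsilon\nu,s)$ maximally at each step. While the histories agree and the current query is not near for $(\theta,s)$, the outcomes differ with probability at most $n^{-2}+O(n\varepsilon)$. Therefore
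$$
P_{\theta,s}(\theta\in\widehat D,\text{ no near query})\le P_{\theta+2j\varepsilon\nu,s}(\theta\in\widehat D)+O(1/n).
$$
The translation changes the prior by $O(n\varepsilon)$ in total variation. Integration gives
$$
\bar P_\varrho(\theta\in\widehat D,\text{ no near query})\le\bar P_\varrho(\theta-2j\varepsilon\nu\in\widehat D)+O(1/n).
$$
By the diameter assumption, the $n$ events on the right are disjoint. Averaging over $j$ bounds the left side by $O(1/n)$ and proves the lemma.

For Theorem 5.2(b), take the ball of radius $e^{-\beta n}$ about $\hat\theta$, with $\gamma=d\beta$. $\square$

### S1.9 Proof of Theorem 6.1(a)

**A spanning orbit.** We first find $x\in V$ with $H(x)=u_*$, permutations $\sigma_j$ and points $y_j\in\mathcal Y$ such that
$$
\ell(y_j;\theta_0)=\sigma_jx\quad(j=1,\dots,d),\qquad \det[\nabla_\theta U(y_j;\theta_0)^\top]_j\ne0 .
\tag{S1.7}
$$
Define $v(x,z)\in V$ by $v_k=-z_k\sum_jz_j(x_k-x_j)$. Then $v(x,e^x)$ is a positive multiple of $\nabla H(x)$. Also, $\langle\nabla H(x),x\rangle$ is minus the softmax variance of $x$, and is negative for $x\ne0$.

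For linear maps $T:V\to V$ and vectors $b\in V$, consider the linear system
$$
\langle\sigma v(x,z),\,T\sigma x+b\rangle=0\quad\text{for every permutation }\sigma .
\tag{S1.8}
$$
At $x=e_1-\mathbf 1/g$ and $z=e_1+e_2$ we have $v=e_2-e_1$. The system then says that each $T(e_i-\mathbf1/g)+b$ has equal coordinates, and so is zero. Summing over $i$ gives $b=0$, and then $T=0$. Some maximal minor $P(x,z)$ of the system is therefore a nonzero polynomial.

This minor is homogeneous in $z$. Distinct monomials of equal degree in $e^x$ have distinct linear exponents on $V$. By linear independence, $P(x,e^x)$ is a nonzero exponential polynomial on $V$. Apply Proposition 3.1 with feature space $V$ and logits $x$. It shows that $P(x,e^x)\ne0$ on a dense subset of the regular hypersurface $\{H=u_*\}$. The orbit condition in (C3) is open, so some $x$ satisfies both requirements.

Let $B_0$ be the true slope matrix and $\Pi$ the orthogonal projection onto its kernel. Every perturbation can be written
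$$
\ell(y;h)=T\ell(y;\theta_0)+b+T'\Pi y .
$$
Suppose that $h^\top\nabla_\theta U=0$ at every $y\in\mathcal Y$ whose logit vector is a permutation of $x$. Varying $y$ within a fiber gives $\langle\sigma\nabla H(x),T'\xi\rangle=0$ for all $\sigma$ and all $\xi\in\ker B_0$. The permutations of a nonzero vector of $V$ span $V$, so $T'\Pi=0$. System (S1.8) then gives $T=0$ and $b=0$. The gradients at these points therefore span $\mathbb R^d$, which proves (S1.7).

**First phase.** Fix integers $1\le K_1\le K_2$ and $\delta\in(0,1)$. Set
$$
N=\left\lfloor\frac{(1-\delta)n}{dK_2+K_1}\right\rfloor,\qquad \varepsilon=\exp\{-(1-\delta)N\operatorname{cap}(\hat r_+,\hat r_-)\}.
$$
Run the procedure of Section S1.7 with $K_1N$ search steps per segment. By (S1.5), it returns $(\theta_{K_1},u_1)$ within $O(\varepsilon^{K_1})$ of $(\theta_0,u_*)$.

Choose $x$, $\sigma_j$ and $y_j\in\overline{\mathcal Y}$ subject to $H(x)=u_1$ and $\ell(y_j;\theta_{K_1})=\sigma_jx$, so as to maximize
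$$
|\det\Gamma|\prod_{j=1}^d\operatorname{dist}(y_j,\partial\mathcal Y),\qquad \Gamma=[\nabla_\theta U(y_j;\theta_{K_1})^\top]_j .
$$
Configuration (S1.7) persists under small perturbations: rescale $x$ to the new level and use surjectivity of the slope matrix. Hence $\Gamma^{-1}$ is bounded and the $y_j$ stay away from $\partial\mathcal Y$.

Since $u_*<\log g$, the selected $x$ lies in a fixed compact subset of $V\setminus\{0\}$. The radial derivative of $H$ at $x$ and the norms $\|\nabla_yU(y_j;\theta_{K_1})\|$ are thus bounded away from zero. There is consequently $t=1+O(\varepsilon^{K_1})$ with $H(x/t)=u_*$. The second phase estimates
$$
\theta^*=t\theta_0,
$$
which has the same classifier as $\theta_0$. The strategy does not need to know $t$.

**Second phase.** Let $y_j(\theta)$ be the point nearest to $y_j$ at which $\ell(\cdot;\theta)=\sigma_jx$. It is within $O(\|\theta-\theta_{K_1}\|)$ of $y_j$. Define $\Psi_j(\theta)=U\{y_j(\theta);\theta_0\}-u_*$. Linearity in the parameter gives
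$$
\ell\{y_j(\theta);\theta_0\}=t^{-1}\left[\sigma_jx+\ell\{y_j(\theta);\theta^*-\theta\}\right].
$$
By symmetry, $H(\sigma_jx/t)=u_*$ for every $j$. Taylor expansion therefore gives, for $\|\theta-\theta^*\|=O(\varepsilon)$,
$$
\Psi(\theta)=\Gamma(\theta^*-\theta)+O(\varepsilon\|\theta^*-\theta\|).
\tag{S1.9}
$$

Suppose that $\|\theta_k-\theta^*\|=O(\varepsilon^k)$, as holds for $k=K_1$. Put $\nu_j=\nabla_yU/\|\nabla_yU\|^2$, evaluated at $(y_j;\theta_{K_1})$. Search the $d$ segments
$$
y_j(\theta_k)+s\nu_j,\qquad |s|\le n\varepsilon^k,
$$
with $N$ steps each. They lie in $\mathcal Y$. The true entropy increases strictly along them, with derivative $1+O(\varepsilon)$ for $s=O(\varepsilon)$. The crossings are therefore at
$$
s_j^*=-\Psi_j(\theta_k)+O(\varepsilon^{k+1}).
$$
By (S1.4), each search error is at most $2n\varepsilon^k\exp[-N\{C-o_p(1)\}]\le\varepsilon^{k+1}$. Set $\theta_{k+1}=\theta_k-\Gamma^{-1}\hat s$. Equation (S1.9) gives $\|\theta_{k+1}-\theta^*\|=O(\varepsilon^{k+1})$.

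Report $\hat\theta=\theta_{K_2}$. The number of rounds is fixed, and the total number of queries is
$$
(d+1)K_1N+d(K_2-K_1)N+o(n)\le n .
$$

**The exponents.** We have $\|\hat\theta-\theta_0\|=O(\varepsilon^{K_1})$ and $\hat\theta/t=\theta_0+h$ with $\|h\|=O(\varepsilon^{K_2})$. Wherever the plug-in rule chooses $j$ and the Bayes rule chooses $k\ne j$, the true logits satisfy $|\ell_j-\ell_k|=O(\|h\|)$. This slab has probability $O(\|h\|)$, and the regret on it is $O(\|h\|)$. Hence $\mathcal E_{\theta_0}(\hat\psi)=O(\varepsilon^{2K_2})$.

The strategy thus attains every pair of exponents strictly below
$$
\frac{(1-\delta)^2C}{dK_2+K_1}\,(K_1,\,2K_2).
$$
These pairs approximate every point of the segment from $(0,2C/d)$ to $(C/(d+1),2C/(d+1))$. Every pair satisfying (6.1) is strictly dominated by a point of that segment. $\square$

### S1.10 Proof of Theorem 6.1(b)

If $(d+1)\beta_E>C$, use Theorem 5.2(b). We may therefore assume that $\beta_E+d\beta_R/2>C$ and $\beta_R>0$.

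**Separation of risks.** For $\theta$ near $\theta_0$, write $\theta=t\bar\theta$ with $t=\langle\theta,\theta_0\rangle/\|\theta_0\|^2$. We claim that, for some $c>0$, all $\theta,\theta'$ near $\theta_0$ and every classifier $\psi$,
$$
\mathcal E_\theta(\psi)+\mathcal E_{\theta'}(\psi)\ge c\,\|\bar\theta-\bar\theta'\|^2 .
\tag{S1.10}
$$

The set $\ell(\mathcal Y;\theta_0)$ is open and convex and contains a full permutation orbit, so it contains zero. Put $L_{jk}=\ell_j-\ell_k$. For each pair $j<k$, there is then a closed disc $W_{jk}\subset\mathcal Y$ in the hyperplane $L_{jk}(\cdot;\theta_0)=0$ on which these two logits strictly exceed all others.

Along the normal line through $z\in W_{jk}$, the position of the boundary between the two classes is a smooth function of $\bar\theta$. With $h=\bar\theta'-\bar\theta$, the two boundaries are separated by
$$
\frac{|L_{jk}(z;h)|}{\|\nabla_yL_{jk}(\cdot;\theta_0)\|}+o(\|h\|),
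$$
uniformly as $\theta,\theta'\to\theta_0$. Between them, any prediction differs from at least one of the two Bayes rules. The sum of the regrets is at least a constant times the distance to the nearer boundary. Integrating bounds the left side of (S1.10) below by a positive multiple of
$$
\sum_{j<k}\int_{W_{jk}}L_{jk}(z;h)^2\,dz-o(\|h\|^2).
$$

The quadratic form vanishes only if $L_{jk}(\cdot;h)=c_{jk}L_{jk}(\cdot;\theta_0)$ for every pair. For distinct $j,k,l$, we have $L_{jk}+L_{kl}=L_{jl}$, and the two summands are linearly independent at $\theta_0$. All the $c_{jk}$ must therefore agree, so $h$ is a multiple of $\theta_0$. The form is thus positive definite on $\theta_0^\perp$, which contains $\bar\theta'-\bar\theta$. This proves (S1.10).

**Application of the lemma.** Define
$$
\widehat D=\{\theta:\|\theta-\theta_0\|\le\varrho,\ \|\theta-\hat\theta\|\le e^{-\beta_En},\ \mathcal E_\theta(\hat\psi)\le e^{-\beta_Rn}\}.
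$$
On this set, $\bar\theta$ has diameter $O(e^{-\beta_Rn/2})$ by (S1.10), while $t$ ranges over an interval of length $O(e^{-\beta_En})$. Its volume is therefore $O(e^{-\gamma n})$, with $\gamma=\beta_E+(d-1)\beta_R/2$.

Fix a unit vector $\nu\perp\theta_0$. The coordinate $t$ is constant on lines parallel to $\nu$, so the corresponding sections of $\widehat D$ have diameter $O(e^{-\beta_Rn/2})$. Since $\gamma+\beta_R/2>C$, Lemma S1.1 gives $\bar P_\varrho(\theta\in\widehat D)\to0$. $\square$
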